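\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Entropic Cutting Planes:\\ Making Planning Subquadratic in Greedy Backups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Markov decision process has a large action space, the expensive step of dynamic programming is the \emph{greedy backup}: the maximization over the actions of one state. With $S$ states and horizon $H=1/(1-\gamma)$, value iteration (VI) uses about $SH$ greedy backups, whether it is run synchronously or asynchronously. Cutting-plane methods use about $S^2$. We propose \emph{entropic cutting planes} (ECP), a randomized algorithm that always returns an $\epsilon$-optimal policy and uses $O(S^{3/2}\log^3 S\,\log(SH/\epsilon))$ greedy backups in expectation. The bound holds at every discount and does not depend on the number of actions. We also prove that every randomized algorithm needs $\Omega(S\min\{H,S^{1/3}\})$ greedy backups, and every deterministic algorithm needs $\Omega(S\min\{H,\sqrt{S/\log S}\})$. Thus VI is essentially optimal for horizons up to $S^{1/3}$, while no horizon requires much more than $\sqrt S$ maximizations per state. These results count backups. The computation between backups is unrestricted.
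\end{abstract}

\section{Introduction}

Many applications of dynamic programming, including fleet management, scheduling and resource allocation, have far too many actions to list. The best action at a state is found by a separate solver, and the number of calls to that solver is a natural measure of the cost of planning.

Value iteration (VI) repeatedly applies the update
\begin{align}
 v(s)\leftarrow \max_{a\in\A_s}\Big\{r_a+\gamma\sum_{s'\in\cS}p_a(s')v(s')\Big\}. \label{eq:vi}
\end{align}
We call one such maximization, at one state, a \emph{greedy backup}, and we call one backup at each of the $S$ states a \emph{sweep}. With $H\doteq 1/(1-\gamma)$, VI and policy iteration both find an $\epsilon$-optimal policy in $O(H\log(H/\epsilon))$ sweeps \citep{puterman}.

Asynchrony makes the individual updates cheaper. \citet{davi} showed that VI with randomly sampled states needs $\tilde O(SH)$ backups, where $\tilde O$ hides logarithmic factors. Their doubly-asynchronous value iteration (DAVI) also samples actions, which spreads each maximization over many small updates. Its worst-case bound still amounts to $\tilde O(SH)$ complete maximizations. This leaves a basic question: \emph{how many times must a planner maximize over the actions?}

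Several lines of work reduce the cost of planning. When the actions are listed explicitly, one can use variance reduction \citep{jin} or interior-point methods \citep{leesidford,brand}, and one can convert approximate solvers into exact ones \citep{graur}. These methods read every action. When only the maximizer is available, one sweep gives a separation oracle for the linear program of the MDP. A cutting-plane method \citep{tke,vaidya} then needs $\tilde O(S)$ sweeps, or $\tilde O(S^2)$ backups. To our knowledge, $\tilde O(S\min\{H,S\})$ was the best bound for general action sets. In the other direction, \citet{chenwang} bound the number of entries of the model that must be read. The lower bounds of \citet{goyal} and \citet{leeryu} count sweeps, and they apply to methods whose iterates obey a span condition.

We consider planners that may back up any state with respect to any value vector, and that see the reward and transition probabilities of the maximizing action. We propose \emph{entropic cutting planes} (ECP), which returns an $\epsilon$-optimal policy using
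\begin{align}
 O\big(S^{3/2}\log^3 S\,\log(SH/\epsilon)\big) \label{eq:main}
\end{align}
greedy backups in expectation, for action sets of any size. A cutting-plane method is wasteful because it may search all the states to find a single violated Bellman inequality. ECP finds common violations by sampling states, and it averages away violations that are rare and small. Only large violations justify a sweep. We show that they can be made infrequent, because the plausible value functions have small covering numbers in an effective-resistance metric. We then prove lower bounds of $\Omega(S\min\{H,S^{1/3}\})$ for randomized planners and $\Omega(S\min\{H,\sqrt{S/\log S}\})$ for deterministic ones. These bounds make no assumption about how the planner forms its queries.

The closest work concerns similar oracles for other problems. \citet{nisan} obtains the exponent $3/2$ for bipartite matching with demand queries, by a combinatorial method. \citet{dong} minimize a sum of convex functions with a number of oracle calls that is nearly linear in the total size of their supports, which here would be $S^2$. \citet{carmon} give upper and lower bounds for minimizing a maximum of convex functions, with polynomial dependence on the accuracy. Finally, the method of \citet{leesidford} makes $\tilde O(\sqrt S)$ passes over the actions. However, it keeps a weight and a slack for every action, so its passes are not greedy backups.

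\section{Background}\label{sec:background}

An MDP has states $\cS=\{1,\dots,S\}$ with $S\ge2$, and a discount $\gamma\in(0,1)$. Each state $s$ has its own finite nonempty action set $\A_s$. An action $a\in\A_s$ has a reward $r_a\in[0,1]$ and a next-state distribution $p_a$, and we write $s(a)=s$. A deterministic policy $\pi$ has value $v_\pi$. It is $\epsilon$-optimal if $v_\pi\ge v^*-\epsilon\one$.

The planner knows only $S$ and $\gamma$. A greedy backup takes a state $s$ and a vector $w\in\R^S$, and returns $(r_a,p_a)$ for an action $a\in\A_s$ that maximizes $r_a+\gamma p_a^\top w$. Ties may be broken arbitrarily.

For the upper bound we give every state one artificial \emph{reset} action, with reward $-H$ and a uniform next-state distribution. We also introduce an index $0$, with $e_0=0\in\R^S$, and put $P_{aj}=\gamma p_a(j)$ for $j\in\cS$ and $P_{a0}=1-\gamma$. For an action $a$ at state $s$, define
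\begin{align}
 c_a\doteq\sum_{j=0}^S P_{aj}(e_s-e_j),\qquad
 Q_a\doteq\sum_{j=0}^S P_{aj}(e_s-e_j)(e_s-e_j)^\top,\qquad
 \sigma_a(v)\doteq c_a^\top v-r_a .
\end{align}
Thus $c_a=e_s-\gamma p_a$, and $\sigma_a(v)$ is the slack in the Bellman inequality for $a$. If all slacks of $v$ are nonnegative, then $v\ge v^*$.

A \emph{flow} is a vector $x\ge0$, indexed by actions, with $\sum_a x_ac_a=\one$. For every flow $x$ and every $v$,
\begin{align}
 \sum_a x_a\sigma_a(v)=\one^\top v-r^\top x. \label{eq:gap}
\end{align}
Let $Q(x)\doteq\sum_a x_aQ_a$. At least one unit of flow leaves each state, so $Q(x)\succeq(1-\gamma)I$.

For a symmetric matrix $Y$, write $d_Y(i,j)\doteq(e_i-e_j)^\top Y(e_i-e_j)$ and $\ip{Y}{Q_a}\doteq\tr(YQ_a)$. For $a\in\A_s$,
\begin{align}
 \sigma_a(v)-\ip{Y}{Q_a}=v(s)-(1-\gamma)Y_{ss}-\big[r_a+\gamma p_a^\top\big(v+d_Y(s,\cdot)\big)\big]. \label{eq:test}
\end{align}
One greedy backup therefore tests whether $\sigma_a(v)\ge\ip{Y}{Q_a}$ for all $a\in\A_s$. If the test fails, the backup returns a violating action.

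\section{Making planning subquadratic in greedy backups}\label{sec:alg}

ECP keeps a set $\K$ of known actions and works in phases. A phase begins with a flow $x$ supported on $\K$ and a scale $\mu>0$. The following objects are fixed throughout the phase:
\begin{align}
 X_0&\doteq\mu Q(x)^{-1}, &
 \|v\|_x&\doteq\max_{0\le i<j\le S}\frac{|(e_i-e_j)^\top v|}{d_{X_0}(i,j)},\\
 u_s(v)&\doteq\frac1\mu\sum_{a:\,s(a)=s}x_a\sigma_a(v), &
 \Delta&\doteq\{v: u(v)\ge0,\ \one^\top u(v)\le48S\}.
\end{align}
The number $d_{X_0}(i,j)$ is $\mu$ times an effective resistance in the graph of the flow. We measure the slack of $a$ in units of $\ip{X_0}{Q_a}>0$. Directly from the definitions,
\begin{align}
 |\sigma_a(v)-\sigma_a(v')|\le\|v-v'\|_x\,\ip{X_0}{Q_a} \label{eq:lip}
\end{align}
for every action, known or not.

For $k=0,\dots,k_{\max}\doteq\lceil\log_2(1536S)\rceil$, let $\N_k\subset\R^S$ be a smallest set such that every point of $\Delta$ is within $\|\cdot\|_x$-distance $2^{k-1}$ of it. A \emph{tagged point} is a tuple $(y,z_0,\dots,z_{k_{\max}})$ with $y\in\Delta$, $z_k\in\N_k$ and $\|y-z_k\|_x\le2^{k-1}$ for all $k$. For a distribution $\nu$ on tagged points, let $\mathsf h_k(\nu)$ be the Shannon entropy of the tag $z_k$, in nats. Define
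\begin{align}
 \Ent(\nu)\doteq\sum_k2^k\,\mathsf h_k(\nu),\qquad
 \theta\doteq S\Big/\max\Big\{S,\ \sum_k2^k\ln|\N_k|\Big\}.
\end{align}
Then $\Ent$ is concave and $0\le\theta\Ent(\nu)\le S$.

In each iteration ECP solves the following program over a distribution $\nu$ and positive definite matrices $X$ and $\Sigma$, where $v\doteq\E_\nu[y]$:
\begin{equation}\label{eq:prog}
\begin{aligned}
 \text{maximize}\quad&-\one^\top u(v)+\ln\det X+\tfrac12\ln\det\Sigma+\theta\Ent(\nu)\\
 \text{subject to}\quad&\sigma_a(y)\ge0\ \ \nu\text{-a.s.},\qquad
 \sigma_a(v)\ge\ip{X}{Q_a},\qquad
 \sigma_a(v)\ge\sqrt{c_a^\top\Sigma c_a}\qquad(a\in\K).
\end{aligned}
\end{equation}
Let $\Psi(\K)$ be its optimal value. The matrix $X$ is an exploration bonus, and it supplies the units for the next phase. The ellipsoid $\Sigma$ ensures that each violation found lowers $\Psi$ by a constant. The entropy ensures that a large violation lowers $\Psi$ in proportion to its size.

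ECP uses two tests of the form \eqref{eq:test} at the optimal $v$. The \emph{fine test} has $Y=X/2$, and the \emph{coarse test} has $Y=-\rho X_0$. The parameters are
\begin{align}
 \rho=2\sqrt S\log_2S,\qquad\alpha=\frac1{60\rho},\qquad
 T=\Big\lceil\frac{\log_2S}{\alpha}\Big\rceil,\qquad m=\Big\lceil\frac{\ln S}{\alpha}\Big\rceil .
\end{align}
Algorithm~\ref{alg:ecp} gives the pseudo-code.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Accuracy $\epsilon\in(0,H]$}
Let $\K$ contain the reset actions and one action per state from an arbitrary sweep\;
Let $x$ equal $H$ on the reset actions and $0$ elsewhere, and let $\mu=H^2$\;
\While{$24S\mu>\epsilon$}{
 Set $t=0$, and set $\omega(s)=1$ for all $s\in\cS$\;
 \While{$t<T$}{
  Solve \eqref{eq:prog} to obtain $v$ and $X$\;
  Run the fine test at $m$ states drawn independently in proportion to $\omega$\;
  \eIf{one of these tests fails}{add its action to $\K$\;}{
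   Run both tests at every state, and let $F$ be the set of states that fail the fine test\label{line:sweep}\;
   \uIf{some coarse test fails}{add its action to $\K$\label{line:coarse}\;}
   \uElseIf{$\omega(F)>\alpha\,\omega(\cS)$}{add the action from one failed fine test to $\K$\label{line:unlucky}\;}
   \Else{$t\leftarrow t+1$, $v_t\leftarrow v$, $x_t\leftarrow$ the flow of Lemma~\ref{lem:flow}, and double $\omega$ on $F$\label{line:record}\;}
  }
 }
 $x\leftarrow\frac1T\sum_t x_t$ and $\mu\leftarrow\mu/6$\;
}
\Return{an optimal policy of the MDP whose action set is $\K$}
\caption{ECP($\epsilon$)}\label{alg:ecp}
\end{algorithm}

Known actions satisfy both tests, so every failed test reveals a new action. We call the addition of such an action a \emph{cut}.

Several ingredients come from earlier work. The term in $\Sigma$, and its analysis, adapt the inscribed-ellipsoid method of \citet{tke}. Doubling the weights of violated constraints is due to \citet{clarkson}, and the averaging argument follows \citet{assadi}. Charging large violations to a second potential is the width-reduction idea of \citet{ckmst}. The term in $X$ comes from optimal design \citep{kw}, and entropies at many scales were used as a regularizer by \citet{kserver}. The main new ingredient is the covering bound for MDPs in Lemmas~\ref{lem:minors} and~\ref{lem:cover}.

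\section{Convergence}\label{sec:conv}

Theorem~\ref{thm:conv} shows that ECP terminates with a correct answer whatever its random choices. We first state the invariant of a phase and three lemmas.

\begin{definition}[Certified flow]\label{def:cert}
The pair $(x,\mu)$ is \emph{certified} if $x$ is a flow supported on $\K$ and some $v^\circ\in\R^S$ satisfies
\begin{align}
 \sigma_a(v^\circ)\ge\mu\ip{Q(x)^{-1}}{Q_a}\ \text{ for every action }a,\qquad
 \one^\top v^\circ-r^\top x\le24S\mu .
\end{align}
We call $v^\circ$ a witness.
\end{definition}

By \eqref{eq:gap}, a witness lies in $\Delta$. All lemmas in this section and the next concern a phase that begins with a certified pair.

\begin{lemma}[Bounded range]\label{lem:range}
Program \eqref{eq:prog} has an optimal solution. As $\K$ grows, $\Psi(\K)$ does not increase, and its total decrease is at most $S(36+\ln S)$.
\end{lemma}

\begin{lemma}[Progress of a cut]\label{lem:fine}
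If $(\nu,X,\Sigma)$ is optimal and $\sigma_a(v)<\frac12\ip{X}{Q_a}$, then $\Psi(\K\cup\{a\})\le\Psi(\K)-1/100$.
\end{lemma}

\begin{lemma}[Flow extraction]\label{lem:flow}
If $(\nu,X,\Sigma)$ is optimal, then some flow $x'$ supported on $\K$ satisfies $X\succeq\frac\mu2Q(x')^{-1}$ and $\one^\top v-r^\top x'\le3S\mu$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence of ECP]\label{thm:conv}
Every phase of ECP begins with a certified pair and has $O(S\log S)$ iterations. After $O(\log(SH/\epsilon))$ phases, ECP returns an $\epsilon$-optimal policy.
\end{theorem}

\begin{proof}
The initial $x$ is a flow, and $Q(x)=I+2(H-1)(I-\one\one^\top/S)$. Hence $d_{Q(x)^{-1}}(s,j)\le2/H$ for $j\in\cS$, and $d_{Q(x)^{-1}}(s,0)\le1$. This gives $\ip{Q(x)^{-1}}{Q_a}\le3/H$ for every $a$. The vector $v^\circ=(H+3\mu)\one$ has all slacks at least $3\mu/H$, and $\one^\top v^\circ-r^\top x=S(H+3\mu+H^2)\le5S\mu$. So the first pair is certified.

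Now consider a phase that begins with a certified pair and a witness $v^\circ$. An action that fails the coarse test also fails the fine test. By Lemmas~\ref{lem:range} and~\ref{lem:fine}, the phase has at most $100S(36+\ln S)$ cuts. Each of the remaining iterations executes line~\ref{line:record}, and there are $T=O(\sqrt S\log^2S)$ of these. We call them \emph{recorded}.

Each recorded iteration multiplies $\omega(\cS)$ by at most $1+\alpha$. If state $s$ lies in $F$ in $b$ of them, then $2^b\le S(1+\alpha)^T$. Therefore
\begin{align}
 \frac bT\le2.5\,\alpha=\frac1{24\rho}\le\frac1{48}. \label{eq:mwu}
\end{align}
Fix an action $a$ at $s$, and let $\mathcal G$ be the set of the other $T-b$ recorded iterations. For $t\in\mathcal G$, the fine test and Lemma~\ref{lem:flow} give $\sigma_a(v_t)\ge\frac\mu4\ip{Q(x_t)^{-1}}{Q_a}$. For $t\notin\mathcal G$, the coarse test gives $\sigma_a(v_t)\ge-\rho\ip{X_0}{Q_a}$. Both statements also hold for reset actions, because these are known.

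Let $\bar v$ and $\bar x$ be the averages of the $v_t$ and the $x_t$. Operator convexity of the matrix inverse gives
\begin{align}
 \frac1T\sum_{t\in\mathcal G}Q(x_t)^{-1}
 \succeq\frac{|\mathcal G|^2}{T}\Big(\sum_{t\in\mathcal G}Q(x_t)\Big)^{-1}
 \succeq\frac{|\mathcal G|^2}{T^2}\,Q(\bar x)^{-1}.
\end{align}
Together with \eqref{eq:mwu}, this yields
\begin{align}
 \sigma_a(\bar v)\ge\frac\mu5\ip{Q(\bar x)^{-1}}{Q_a}-\frac1{24}\ip{X_0}{Q_a}.
\end{align}
Put $v^+=(24\bar v+v^\circ)/25$. The slack of $v^\circ$ cancels the negative term, so $\sigma_a(v^+)\ge\frac\mu6\ip{Q(\bar x)^{-1}}{Q_a}$. Since $\bar v\in\Delta$, we have $\one^\top\bar v\ge r^\top x$. Lemma~\ref{lem:flow} then gives
\begin{align}
 \one^\top v^+-r^\top\bar x\le3S\mu+\tfrac1{25}\one^\top(v^\circ-\bar v)\le4S\mu=24S\cdot\frac\mu6 .
\end{align}
Thus $(\bar x,\mu/6)$ is certified. The number of phases is $\lceil\log_6(24SH^2/\epsilon)\rceil$.

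Finally, let $\pi$ be the returned policy. The set $\K$ contains an original action at every state, so $0\le v_\pi\le H\one$. A reset has look-ahead value at most $-H+\gamma H<0$, so $\pi$ uses no reset and $v_\pi\le v^*$. The slacks of $v_\pi$ are nonnegative on $\K$, so $\one^\top v_\pi\ge r^\top x$ by \eqref{eq:gap}. The final witness satisfies $v^\circ\ge v^*$. Hence $\one^\top(v^*-v_\pi)\le24S\mu\le\epsilon$.
\end{proof}

\noindent\textbf{Remark:} The analysis needs only that $\K$ is finite and that the maximum in each backup is attained. It therefore applies without change to compact action sets.

\section{Convergence rate}\label{sec:rate}

A sweep in every iteration would cost $\tilde O(S^2)$ backups. We now show that only $\tilde O(\sqrt S)$ iterations of a phase reach a sweep.

Let $L\doteq\sum_ax_ae_{s(a)}c_a^\top$, so that $\mu\,(u(v)-u(v'))=L(v-v')$. The matrix $L$ has nonpositive off-diagonal entries and positive row sums. Its column sums equal $1$ because $x$ is a flow. It is thus a grounded Eulerian Laplacian, of the kind studied by \citet{cohen}.

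Let $M$ be the matrix with one row $(e_i-e_j)^\top L^{-1}/d_{Q(x)^{-1}}(i,j)$ for each pair $0\le i<j\le S$. Then
\begin{align}
 \|v-v'\|_x=\|M(u(v)-u(v'))\|_\infty . \label{eq:M}
\end{align}

\begin{lemma}[Bounded minors]\label{lem:minors}
Every $h\times h$ minor of $M$ has absolute value at most $16^h$.
\end{lemma}

\begin{lemma}[Covering numbers]\label{lem:cover}
For $0\le k\le k_{\max}$, we have $2^k\ln|\N_k|=O(S\log^2S)$. Consequently, $\theta=\Omega(\log^{-3}S)$.
\end{lemma}

\begin{lemma}[Progress of a deep cut]\label{lem:coarse}
If $(\nu,X,\Sigma)$ is optimal and $\sigma_a(v)<-\rho\ip{X_0}{Q_a}$, then $\Psi(\K\cup\{a\})\le\Psi(\K)-\theta(\rho-1)\ln2$.
\end{lemma}

These lemmas are also proved in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence rate of ECP]\label{thm:rate}
Conditional on the earlier phases, each phase of ECP uses $O(S^{3/2}\log^3S)$ greedy backups in expectation.
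\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conv}, the phase has $O(S\log S)$ iterations. Each of them samples $m=O(\sqrt S\log^2S)$ states, for a total of $O(S^{3/2}\log^3S)$ backups. Line~\ref{line:sweep} costs $2S$ backups, and it is followed by one of three outcomes.

Line~\ref{line:record} is executed $T=O(\sqrt S\log^2S)$ times. By Lemmas~\ref{lem:range}, \ref{lem:cover} and~\ref{lem:coarse}, the number of executions of line~\ref{line:coarse} is at most
\begin{align}
 \frac{S(36+\ln S)}{\theta(\rho-1)\ln2}=O(\sqrt S\log^3S).
\end{align}
Line~\ref{line:unlucky} is executed only if $\omega(F)>\alpha\,\omega(\cS)$ and all $m$ samples miss $F$. The set $F$ is determined before the samples are drawn, so this has probability at most $(1-\alpha)^m\le1/S$ in each iteration. The expected number of such iterations is $O(\log S)$.

Altogether, line~\ref{line:sweep} is executed $O(\sqrt S\log^3S)$ times in expectation.
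\end{proof}

\begin{corollary}[Backup complexity of obtaining an $\epsilon$-optimal policy]\label{cor:main}
For every MDP and every $\epsilon\in(0,H]$, ECP returns an $\epsilon$-optimal policy. Its expected number of greedy backups is $O(S^{3/2}\log^3S\,\log(SH/\epsilon))$.
\end{corollary}

\begin{proof}
Multiply the bound of Theorem~\ref{thm:rate} by the number of phases in Theorem~\ref{thm:conv}, and add the initial sweep.
\end{proof}

\noindent\textbf{Remark:} The nets $\N_k$ can be exponentially large, so ECP is not a polynomial-time algorithm. A convex program of polynomial size already gives a subquadratic bound. Take $\nu$ to be a point mass, and write $\Sigma=B^2$ with $B\succ0$. Replace $\Ent$ by $48S$ times the entropy of the probability vector $(u,48S-\one^\top u)/(48S)$, and take $\theta=1/(48\ln(S+1))$. The proofs for Section~\ref{sec:conv} still apply. By \eqref{eq:lip}, \eqref{eq:M} and Lemma~\ref{lem:minors}, a deep cut moves $u$ by more than $\rho/16$ in $\ell_1$. By Pinsker's inequality, it then lowers $\Psi$ by $\Omega(\rho^2/(S\log S))$. The choice $\rho=2S^{2/3}$ gives $\tilde O(S^{5/3})$ backups.

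\medskip
Table~\ref{tab:bounds} compares Corollary~\ref{cor:main} with earlier bounds and with the lower bounds of the next section.

\begin{table}[ht]
\centering
\caption{Number of greedy backups for obtaining an $\epsilon$-optimal policy}\label{tab:bounds}
\begin{tabular}{lll}
\toprule
Algorithms & Greedy backups & References\\
\midrule
VI, policy iteration & $\tilde O(SH)$ & \citet{puterman}\\
Asynchronous VI & $\tilde O(SH)$ & \citet{davi}\\
Cutting planes & $\tilde O(S^2)$ & \citet{tke,vaidya}\\
ECP & $\tilde O(S^{3/2})$ & Corollary~\ref{cor:main}\\
\midrule
Any randomized algorithm & $\Omega(S\min\{H,S^{1/3}\})$ & Theorem~\ref{thm:rand}\\
Any deterministic algorithm & $\Omega(S\min\{H,\sqrt{S/\log S}\})$ & Theorem~\ref{thm:det}\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds}\label{sec:lower}

One might hope that polylogarithmically many backups per state suffice, since each backup reveals a whole action. We show that they do not. In this section $S$ exceeds a sufficiently large constant, $H\ge2$, and $\epsilon<H/4$. A planner specifies its output by giving $(r_a,p_a)$ for each chosen action.

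\subsection{The hard instances}

There are $n=S-2$ ordinary states, an absorbing goal $s_0$ with reward $1$, and an absorbing sink with reward $0$. Fix integers $1\le\ell\le H/2$ and $b\ge2$, and put $\beta=1-1/(2\ell)\le\gamma$. Every action at an ordinary state has reward $0$. It makes its move with probability $\beta/\gamma$, and otherwise it goes to the sink.

There are two kinds of move. A \emph{jump} goes to a uniformly random member of a set $U$ of $b$ ordinary states. A \emph{link} goes from $s_i$ to $s_{i-1}$, where $s_1,s_2,\dots$ is a hidden chain of distinct ordinary states. Jumps conceal links: if $U$ holds the $b$ largest entries of the query vector among the ordinary states, then the jump to $U$ is at least as good as a link to any ordinary state outside $U$.

\begin{lemma}[Links are necessary]\label{lem:links}
Suppose that every available jump satisfies $\sum_{i:\,s_i\in U}\beta^i\le b/(8\ell)$. Then every $\epsilon$-optimal policy uses the link at each chain state $s_i$ with $i\le\ell$.
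\end{lemma}

\begin{proof}
Fix a policy, and let $W$ be its largest value at a state where it jumps, or $0$ if there is none. Its value is at most $W+H\beta^i$ at $s_i$, and at most $W$ at an ordinary state off the chain. Hence $W\le\beta(W+H/(8\ell))$, which gives $W\le H/4$. On the other hand, $v^*(s_i)\ge H\beta^\ell\ge H/2$ for $i\le\ell$.
\end{proof}

\subsection{Randomized and deterministic planners}

\begin{theorem}[Randomized lower bound]\label{thm:rand}
A planner that returns an $\epsilon$-optimal policy with probability at least $1/2$ on every MDP must use $\Omega(S\min\{H,S^{1/3}\})$ greedy backups in expectation on some MDP.
\end{theorem}

\begin{theorem}[Deterministic lower bound]\label{thm:det}
A deterministic planner that returns an $\epsilon$-optimal policy on every MDP must use $\Omega(S\min\{H,\sqrt{S/\log S}\})$ greedy backups on some MDP.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

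\subsection{Discussion}

For $H\le S^{1/3}$, Theorem~\ref{thm:rand} matches VI up to the factor $\log(H/\epsilon)$. In this range, no update order, momentum scheme or reuse of past actions reduces the number of maximizations by more than that factor. For $H$ well above $\sqrt S$, the situation is different, since ECP then saves a factor of about $H/\sqrt S$. Theorem~\ref{thm:det} shows that no deterministic planner improves on the exponent $3/2$. It does not show that ECP is optimal, because ECP is randomized.

\section{Conclusion}

We have studied how often a planner must maximize over a large action space. ECP shows that $\tilde O(\sqrt S)$ maximizations per state suffice on average, at any discount and for any number of actions. Our lower bounds show that a polynomial number per state is unavoidable, and that VI is essentially optimal for short horizons.

Three questions remain open. The first is the randomized exponent at long horizons, which we have only placed between $4/3$ and $3/2$. The second is whether the sampling of states can be removed from ECP, which would settle the deterministic complexity. The third is whether $\tilde O(S^{3/2})$ backups can be achieved with polynomial computation between them.

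\appendix
\section*{Supplementary material}

\section{Auxiliary proofs for ECP}\label{app:upper}

We begin with the two lemmas about $M$, on which the other proofs rely.

\begin{proof}[Proof of Lemma~\ref{lem:minors}]
Apply the identity $2g_s(g_s-g_j)=(g_s-g_j)^2+g_s^2-g_j^2$ to every transition, and use $\sum_ax_ac_a=\one$. This gives
\begin{align}
 L+L^\top=Q(x)+I\succeq Q(x). \label{eq:sym}
\end{align}
Consider the minor with column set $C$ and rows $b_i^\top L^{-1}/R_i$ for $i=1,\dots,h$. Here each $b_i$ has the form $e_j-e_{j'}$, and $R_i=b_i^\top Q(x)^{-1}b_i$. Let $W\subseteq\cS$ be the union of $C$ and the supports of the $b_i$, so that $|W|\le3h$.

Let $L_W$ be the Schur complement of $L$ onto $W$. Then $L_W^{-1}=(L^{-1})_{WW}$. Eliminating one variable preserves nonpositive off-diagonal entries, positive row sums and positive column sums, so $L_W$ has all three properties. Put $U=L_W+L_W^\top$.

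For $g\in\R^W$, let $\hat g\in\R^S$ be the extension with $(L\hat g)_j=0$ for $j\notin W$. By \eqref{eq:sym} and the Cauchy--Schwarz inequality,
\begin{align}
 g^\top Ug=2\hat g^\top L\hat g\ge\hat g^\top Q(x)\hat g\ge(b_i^\top g)^2/R_i .
\end{align}
Hence $U\succ0$ and $b_i^\top U^{-1}b_i\le R_i$.

Let $Z$ be the matrix obtained from $L_W$ by replacing the rows indexed by $C$ with the rows $b_i^\top/R_i$. The rows of $ZL_W^{-1}$ outside $C$ are unit vectors, so the minor equals $\pm\det Z/\det L_W$.

Row $j$ of $L_W$ can be written as $\sum_{j'\in W\cup\{0\}}w_{jj'}(e_j-e_{j'})^\top$ with $w_{jj'}\ge0$. Form an undirected multigraph on $W\cup\{0\}$. It has an edge of weight $w_{jj'}$ for each ordered pair $(j,j')$ with $j\in W$ and $j'\ne j$, and an edge of weight $1/R_i$ for each $b_i$. Expand $\det Z$ multilinearly in its rows. Different terms select different sets of edges. A term vanishes unless its edges form a spanning tree, and in that case it equals the weight of the tree up to sign.

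The Laplacian of this multigraph, with row and column $0$ deleted, equals $U+\sum_ib_ib_i^\top/R_i$ minus the diagonal matrix of column sums of $L_W$. The matrix-tree theorem and Hadamard's inequality therefore give
\begin{align}
 |\det Z|\le\det\Big(U+\sum_i\frac{b_ib_i^\top}{R_i}\Big)
 \le\det U\prod_i\Big(1+\frac{b_i^\top U^{-1}b_i}{R_i}\Big)\le2^h\det U .
\end{align}
Finally, $L_W$ is $U/2$ plus a skew-symmetric matrix, so $\det L_W\ge\det(U/2)\ge2^{-3h}\det U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the following published fact. Let $B$ be a real $N\times S$ matrix with $N,S\ge2$, and suppose that for each $h$ its $h\times h$ minors have absolute value at most $\lambda^h$. Then for every $y\in[0,1]^S$ there is a $z\in\{0,1\}^S$ with
\begin{align}
 \|B(y-z)\|_\infty=O\big(\lambda\sqrt{\log N\log S}\big).
\end{align}
This combines two results. \citet{lsv} bound linear discrepancy by hereditary discrepancy. \citet{jiangreis}, sharpening \citet{matousek}, bound hereditary discrepancy in terms of minors.

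Let $B$ be $M$ with the row $\one^\top$ appended. By Lemma~\ref{lem:minors} and expansion along the new row, we may take $\lambda=32$. Since $N\le S^2$, the rounding error is at most some $D=O(\log S)$.

Put $\eta=2^{k-1}/D$. For $v\in\Delta$, round the fractional part of $u(v)/\eta$. This produces a nonnegative integer vector $z$ with
\begin{align}
 \|M(u(v)-\eta z)\|_\infty\le2^{k-1},\qquad\one^\top z\le48S/\eta+D .
\end{align}
The map $u$ is an affine bijection, so by \eqref{eq:M} the points $u^{-1}(\eta z)$ form a valid net. There are at most $(S+1)^{48S/\eta+D}$ such vectors $z$. Hence $2^k\ln|\N_k|\le(96S+2^k)D\ln(S+1)=O(S\log^2S)$. Summing over the $O(\log S)$ scales gives the bound on $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Consider a feasible solution of \eqref{eq:prog}. Summing its constraints with the weights $x_a$ gives
\begin{align}
 \tr(X_0^{-1}X)\le\one^\top u(v)\le48S,\qquad\sqrt{(L\Sigma L^\top)_{ss}}\le\mu\,u_s(v). \label{eq:bounded}
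\end{align}
By Hadamard's inequality and the AM--GM inequality, the objective is at most
\begin{align}
 \ln\det X_0+S\ln48+S\ln(48\mu)-\ln\det L+S .
\end{align}

For a lower bound, take $\nu$ to be a point mass at the witness $v^\circ$, with any valid tags. Take $X=X_0$ and $\Sigma=\mu^2L^{-1}L^{-\top}/(256S)$. The entries of $M$ are at most $16$ in absolute value. By \eqref{eq:lip} and \eqref{eq:M}, each entry of $\mu L^{-\top}c_a$ is therefore at most $16\ip{X_0}{Q_a}$ in absolute value. So $\sqrt{c_a^\top\Sigma c_a}\le\ip{X_0}{Q_a}\le\sigma_a(v^\circ)$, and this solution is feasible for every $\K$. Its objective is at least
\begin{align}
 -24S+\ln\det X_0+S\ln\big(\mu/(16\sqrt S)\big)-\ln\det L .
\end{align}
The two bounds differ by at most $S(36+\ln S)$. Enlarging $\K$ only adds constraints, so $\Psi$ does not increase.

For existence, note that the feasible tagged points form a compact set, and that $v$ and $\Ent$ are weakly continuous in $\nu$. The matrices $X$ and $\Sigma$ are bounded by \eqref{eq:bounded}, and the objective tends to $-\infty$ as either becomes singular.
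\end{proof}

The next two proofs share the following setup. Let $(\nu,X,\Sigma)$ be optimal for $\K$, and let $(\nu',X',\Sigma')$ be optimal for $\K\cup\{a\}$. Denote their means by $v$ and $v'$, and put $\delta=\Psi(\K)-\Psi(\K\cup\{a\})$.

Write $\Sigma'=ZZ^\top$ and $\Sigma=Z\Lambda^2Z^\top$, with $\Lambda$ positive and diagonal. Put $g=Z^{-1}(v'-v)/2$ and $\bar v=(v+v')/2$. For $a'\in\K$ and $c=Z^\top c_{a'}$, we have $\sigma_{a'}(v)\ge\|\Lambda c\|_2$ and $\sigma_{a'}(v')\ge\|c\|_2$. Therefore
\begin{align}
 \sigma_{a'}(\bar v)\ge\big\|\tfrac12(\Lambda+I)c\big\|_2,\qquad
 \sigma_{a'}(\bar v)^2=\sigma_{a'}(v)\sigma_{a'}(v')+(c^\top g)^2\ge c^\top(\Lambda+gg^\top)c .
\end{align}
So $(\nu+\nu')/2$ and $(X+X')/2$ are feasible for $\K$ together with either of the matrices
\begin{align}
 \Sigma_1=\tfrac14Z(\Lambda+I)^2Z^\top,\qquad\Sigma_2=Z(\Lambda+gg^\top)Z^\top .
\end{align}
For each of the four terms of the objective, define its \emph{gain} to be its value at such a midpoint minus its average over the two optima. Every gain is nonnegative. The objective at the midpoint is at most $\Psi(\K)$, so every gain is at most $\delta/2$.

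\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Suppose that $\delta<1/100$. Let $\phi(\lambda)=\ln\frac{1+\lambda}{2\sqrt\lambda}$, which is nonnegative and increases for $\lambda\ge1$. The gain of $\ln\det X$ is the sum of $\phi$ over the eigenvalues of $X'^{-1}X$. With $\Sigma_1$, the gain of the ellipsoid term is $\sum_i\phi(\Lambda_{ii})$. Since $\phi(4/3)>1/200$, we obtain $X\preceq\frac43X'$ and $\Lambda\preceq\frac43I$.

With $\Sigma_2$, the gain of the ellipsoid term is $\frac12\ln(1+g^\top\Lambda^{-1}g)$. Hence $\|g\|_2^2\le\frac43(e^{1/100}-1)<1/64$. The second optimum satisfies the constraints for $a$, so
\begin{align}
 \sigma_a(v)\ge\sigma_a(v')-2\|g\|_2\|Z^\top c_a\|_2\ge\tfrac34\sigma_a(v')
 \ge\tfrac34\ip{X'}{Q_a}\ge\tfrac9{16}\ip{X}{Q_a}.
\end{align}
This contradicts the hypothesis of the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $f(y)=-\sigma_a(y)/\ip{X_0}{Q_a}$. This function is affine, so $\E_\nu f=f(v)>\rho$. It is $1$-Lipschitz in $\|\cdot\|_x$ by \eqref{eq:lip}. By \eqref{eq:M} and Lemma~\ref{lem:minors}, the diameter of $\Delta$ is at most $16\cdot96S\le2^{k_{\max}}$. Since $f(v^\circ)\le0$, we have $f\le2^{k_{\max}}$ on $\Delta$. It follows that
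\begin{align}
 \rho<\E_\nu f\le1+\sum_k2^k\,\nu(f>2^k). \label{eq:layers}
\end{align}

Two points with the same tag $z_k$ are within distance $2^k$ of each other. So if one point with a given tag has $f>2^k$, then every point with that tag has $f>0$, and the tag has probability zero under $\nu'$. If the tag has probability $q$ under $\nu$, then it contributes $-\frac q2\ln\frac q2+\frac q2\ln q=\frac q2\ln2$ to the gain of $\mathsf h_k$. Every other tag contributes a nonnegative amount, by concavity.

Thus the gain of $\mathsf h_k$ is at least $\frac{\ln2}2\,\nu(f>2^k)$. By \eqref{eq:layers}, $\delta/2\ge\theta\frac{\ln2}2(\rho-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Put $\bar\ell=r^\top x+48S\mu$. Consider any $v'$ and $X'\succeq0$ such that
\begin{align}
 \sigma_a(v')\ge\ip{X'}{Q_a}\quad(a\in\K),\qquad\one^\top v'\le\bar\ell . \label{eq:sdp}
\end{align}
Then $v'\in\Delta$. For $t\in(0,1)$, mix $\nu$ with a point mass of weight $t$ at $v'$, and replace $X$ and $\Sigma$ by $(1-t)X+tX'$ and $(1-t)^2\Sigma$. The result is feasible for \eqref{eq:prog}, and its entropy term is smaller by at most $tS$. Using optimality and letting $t\to0$, we obtain
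\begin{align}
 \mu\tr(X^{-1}X')-\one^\top v'\le3S\mu-\one^\top v .
\end{align}

The pair $(v^\circ,X_0/2)$ satisfies \eqref{eq:sdp} strictly. Strong duality therefore provides multipliers $y\ge0$ on $\K$ and $\lambda\ge0$ such that
\begin{align}
 \sum_ay_ac_a=(1+\lambda)\one,\qquad\sum_ay_aQ_a\succeq\mu X^{-1},\qquad
 \lambda\bar\ell-r^\top y\le3S\mu-\one^\top v .
\end{align}
The vector $x'=y/(1+\lambda)$ is a flow, and the last inequality reads
\begin{align}
 (\one^\top v-r^\top x')+\lambda(\bar\ell-r^\top x')\le3S\mu .
\end{align}
By \eqref{eq:gap}, the first term is nonnegative, and $r^\top x'\le\one^\top v^\circ\le\bar\ell-24S\mu$. Hence $\one^\top v-r^\top x'\le3S\mu$ and $\lambda\le1/8$. It follows that $Q(x')\succeq\frac\mu2X^{-1}$, which is equivalent to $X\succeq\frac\mu2Q(x')^{-1}$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Backups at the goal and at the sink give no information, so we ignore them.

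\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $\ell=\lfloor\min\{H/2,n^{1/3}\}\rfloor$ and $b=16\ell^2$. Make every jump available at every ordinary state, and let $s_1,\dots,s_n$ be a uniformly random ordering of the ordinary states. Lemma~\ref{lem:links} applies, because $\sum_{i\ge1}\beta^i\le2\ell=b/(8\ell)$. For the analysis only, add a link from $s_0$ to $s_n$, so that the links form a cycle. We may fix the planner's random choices.

Given $(s,w)$, the oracle returns the jump to the $b$ ordinary states with the largest entries of $w$, with ties broken by label, unless the link is strictly better. In that case the link leads to one of these $b$ states or to the goal. So a backup can be simulated by one \emph{probe} $(s,U)$ with $|U|=b+1$, which reveals the link leaving $s$ if and only if it leads into $U$. By Lemma~\ref{lem:links}, a correct output lets the planner reveal the links leaving $s_1,\dots,s_\ell$ with $\ell$ further probes. It therefore suffices to show that $q\le10^{-5}n\ell$ probes reveal all of these links with probability less than $1/10$.

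\emph{Extra information.} The out-load of a state is $b+1$ times the number of probes made at it. Its in-load is the number of probes whose set contains it. After each probe we reveal, one at a time, the link leaving each state of out-load at least $n/10$ and the link entering each state of in-load at least $n/10$. We abort as soon as $\lfloor n/10\rfloor$ links have been revealed.

Given the history, the ordering is uniform among those that contain the revealed links and avoid the pairs excluded by failed probes. A state whose outgoing link is unknown has at most $n/8$ excluded targets. A state whose incoming link is unknown has at most $n/8$ excluded sources. The revealed links divide the cycle into at least $0.9n$ \emph{fragments}, and we call the one that contains $s_0$ the goal fragment.

\emph{Near uniformity.} Let $f$ be any other fragment. We claim that each of the following events has conditional probability at most $3/n$:
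\begin{itemize}
\item[(a)] $f$ comes directly after a given state in the ordering;
\item[(b)] $f$ begins at a given position $i\le\ell$.
\end{itemize}
Take a consistent ordering in which the event holds. Exchange $f$ with a fragment $f'$ that is not adjacent to $f$ and is not the goal fragment. In case (b), require also that $f'$ comes later than $f$. The exchange creates four new links. For each of the four, at most $n/8$ choices of $f'$ make it an excluded pair. So at least $0.9n-n/2-\ell-4\ge n/3$ choices give a consistent ordering. The original ordering can be recovered from the new one, since $f'$ now occupies the place specified by the event. This proves the claim.

\emph{Few states are touched.} Put $N=(b+1)q/n$. By (a), the probes reveal at most $3N$ links in expectation. The loads of each kind sum to at most $Nn$, so they reveal at most $20N$ further links. By Markov's inequality, we abort with probability at most $240N/n$.

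Mark a state when its incoming link is revealed or its in-load reaches $n/20$, whichever happens first. In expectation at most $43N$ states are marked. Call a state \emph{early} if it is outside the goal fragment immediately after it is marked. By (b), at that moment it is one of $s_1,\dots,s_\ell$ with conditional probability at most $3\ell/n$. So the expected number of early states among $s_1,\dots,s_\ell$ is at most $129N\ell/n$.

\emph{The goal fragment grows slowly.} Call $s_i$ the \emph{front} if the links leaving $s_1,\dots,s_i$ are revealed and the link entering $s_i$ is not. Suppose that $0\le i<\ell$ and $s_i$ is not early. Then $s_i$ becomes the front when it joins the goal fragment, and its in-load is less than $n/20+1$ at that time.

The link entering $s_i$ can then be revealed in three ways. A probe reveals the link entering the front with conditional probability at most $3/n$, by (a). The same holds for each of the at most $q$ revelations caused by out-load. A revelation caused by in-load requires at least $n/21$ probes while $s_i$ is the front. So the expected number of such indices $i$ for which the link entering $s_i$ is revealed is at most $27q/n$.

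By Markov's inequality, the probability that we abort or that the first $\ell$ links are all revealed is at most
\begin{align}
 \frac{240N}n+\frac{129N}n+\frac{27q}{n\ell}<\frac1{10},
\end{align}
because $N\le17\cdot10^{-5}\ell^3\le17\cdot10^{-5}n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\ell=\lfloor\min\{H/2,\frac1{16}\sqrt{n/\log_2n}\}\rfloor$ and $b=\lceil32\ell\log_2n\rceil$, so that $\ell b\le33n/256$. Suppose that the planner always makes fewer than $\ell\lfloor n/4\rfloor$ backups. We build the MDP as the planner runs, starting from a chain that contains only $s_0$.

Given a query $(s,w)$, let $U$ consist of the $b$ ordinary states off the current chain with the largest entries of $w$. Add the jump to $U$ to $\A_s$. Return the best action now in $\A_s$, breaking ties in favor of the oldest. The load of a state is the number of sets $U$ so far that contain it.

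Divide the queries into blocks of $\lfloor n/4\rfloor$. Call an ordinary state a \emph{candidate} if it satisfies three conditions:
\begin{itemize}
\item[(i)] it is off the chain and has load at most $n/4$;
\item[(ii)] it has not been queried in the current block;
\item[(iii)] none of its jumps contains the last state of the chain.
\end{itemize}
At the end of each block, we append a candidate to the chain and give it its link.

Condition (i) excludes at most $\ell+\ell b\le n/4$ states. Condition (ii) excludes at most $n/4$. So does condition (iii), because the last chain state had load at most $n/4$ when it was appended, and its load has not grown since. There are thus always at least $n/4$ candidates.

Let $\Phi=\sum_U2^{|U\cap\text{chain}|}$, where the sum is over the sets created so far. Each query adds $1$ to $\Phi$. We always append the candidate that increases $\Phi$ the least. By averaging, this multiplies $\Phi$ by at most $1+4b/n$. After at most $\ell$ extensions, $\Phi\le n^2e^{4\ell b/n}\le2n^2$. So every jump contains at most $2\log_2n+1\le b/(8\ell)$ chain states, and Lemma~\ref{lem:links} applies.

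Actions created later do not invalidate earlier answers. A later jump uses only states that were off the chain at the earlier time, so it is no better than the jump created then. Now consider a later link from $s$ to $j$. By (ii), every earlier query at $s$ was made before $j$ joined the chain. By (iii), $j$ was not in the set $U$ of that query. Hence $w(j)$ was at most the average of $w$ over $U$.

When the planner stops, the chain has at most $\ell-1$ links. Consider two MDPs: the current one, and the one obtained by appending one more candidate. In both, give every ordinary state that was never queried a jump that avoids the longer chain. Both MDPs are consistent with all the answers. A policy for the first cannot use the additional link, so by Lemma~\ref{lem:links} it is not $\epsilon$-optimal for the second. The planner therefore fails on one of them.
\end{proof}

\end{document}
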